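\documentclass[reqno,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[pdfborder={0 0 0}]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mm}{\mathfrak m}
\renewcommand{\d}{{\mathrm d}}
\newcommand{\sfL}{{\sf L}}
\newcommand{\sfP}{{\sf P}}
\newcommand{\sfr}{{\sf r}}
\newcommand{\sfd}{{\sf d}}
\newcommand{\sfD}{{\sf D}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sC}{\mathscr C}
\newcommand{\sK}{\mathscr K}
\newcommand{\sX}{\mathscr X}
\newcommand{\Pt}{\mathscr P_2(M)}
\newcommand{\KL}{{\rm KL}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\eps}{\varepsilon}

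\title{Costa's Entropy Power Inequality and the hyperbolicity\\
of the free-horizon entropic cost under ${\sf CD}(0,n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Shannon's entropy power is concave along entropic interpolations of zero energy, and these arise when the entropic cost is minimized over the time horizon. On a complete weighted manifold satisfying ${\sf CD}(0,n)$, we show that this minimization defines a geodesic distance between probability measures of finite second moment and entropy, and we prove a sharp comparison of its triangles with Gaussian ones. It follows that the distance is Gromov hyperbolic with constant $n\log 4$, which is asymptotically optimal on $\R^n$. The boundary at infinity consists of the measures of finite second moment and entropy $-\infty$, plus one point if the manifold is not compact.
\end{abstract}

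\tableofcontents

\section{Introduction and statement of the results}

Let $M$ be a smooth, connected and complete Riemannian manifold of dimension $m\geq1$, without boundary, and let $\mm=e^{-V}{\rm vol}$ with $V\in C^\infty(M)$. Except in Remark \ref{rem:negative}, we assume the ${\sf CD}(0,n)$ condition
\begin{equation}\label{eq:cd}
{\rm Ric}+{\rm Hess}(V)-\frac{\nabla V\otimes\nabla V}{n-m}\geq0
\end{equation}
for some finite $n\geq m$, with $V$ constant if $n=m$. We write $\sfP_t$ for the semigroup generated by $\sfL=\Delta-\nabla V\cdot\nabla$ and $\sfr_t(x,y)$ for its kernel with respect to $\mm$. The entropy, entropy power and Fisher information of a probability measure $\mu=\rho\mm$, which we identify with $\rho$, are
\[
\cH(\mu):=-\int\rho\log\rho\,\d\mm,\qquad \cN(\mu):=e^{2\cH(\mu)/n},\qquad \cI(\mu):=\int\frac{|\nabla\rho|^2}{\rho}\,\d\mm .
\]
If $\mu$ has no density, $\cH(\mu):=-\infty$. Costa's inequality \cite{Costa} (see \cite{LiLi} for manifolds) is the concavity of $t\mapsto\cN(\sfP_t\mu)$. Equivalently, $\cN\cI$ does not increase along the heat flow.

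Tamanini \cite{Tamanini} extended it to the entropic interpolation $\rho_t=\sfP_tf\,\sfP_{T-t}g$ between two sufficiently regular measures $\mu=\rho_0$ and $\nu=\rho_T$. His inequality is
\begin{equation}\label{eq:tamanini}
\frac{\d^2}{\d t^2}\cN(\rho_t)\leq\frac{4}{n^2}\,\cN(\rho_t)\,\cI(\rho_t)\,\mathscr E_T(\mu,\nu),
\end{equation}
where $\mathscr E_T(\mu,\nu)=\frac12\int|v_t|^2\rho_t\,\d\mm-\frac12\cI(\rho_t)$ is the conserved energy and $v_t$ is the velocity field of the interpolation. Costa's concavity therefore persists at zero energy. Heat flows are not the only curves of this kind. The derivative of the entropic cost in $T$ is a negative multiple of the energy \cite{ConTam}, so the energy vanishes when the horizon $T$ is chosen to minimize the cost.

This suggests a question. \emph{Which geometry do the interpolations with optimal horizon define, and what does Costa's inequality say about three measures that do not lie on a common interpolation?} We shall see that Costa's inequality is a statement of negative curvature.

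\bigskip

Let $(\Pt,W_2)$ be the Wasserstein space and $\sX:=\{\mu\in\Pt:\cH(\mu)>-\infty\}$. Let $\KL$ denote relative entropy and $\Pi(\mu,\nu)$ the set of couplings. Schr\"odinger's cost \cite{Leonard} of reaching $\nu$ from $\mu$ in time $T$ is
\[
\sK_T(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\KL\big(\pi\,\big|\,\mu(\d x)\,\sfr_T(x,y)\,\mm(\d y)\big).
\]
Our object is the cost of a round trip with free horizon,
\[
\sfd(\mu,\nu):=\inf_{T>0}\sfd_T(\mu,\nu),\qquad \sfd_T(\mu,\nu):=\sK_T(\mu,\nu)+\sK_T(\nu,\mu),\qquad\mu,\nu\in\sX .
\]
We also use the symmetric normalization of the cost, which is finite for all $\mu,\nu\in\Pt$:
\[
\sC_T(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\Big\{-\int\log\sfr_T\,\d\pi+\KL(\pi\,|\,\mu\otimes\nu)\Big\},\qquad
\sfD(\mu,\nu):=\inf_{T>0}e^{\sC_T(\mu,\nu)/n}.
\]
The chain rule for relative entropy gives $\sK_T(\mu,\nu)=\sC_T(\mu,\nu)-\cH(\nu)\in[0,\infty]$. Hence, on $\sX$,
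\begin{equation}\label{eq:dD}
\sfd(\mu,\nu)=2n\log\sfD(\mu,\nu)-\cH(\mu)-\cH(\nu).
\end{equation}

\begin{Proposition}\label{prop:distance}
Assume \eqref{eq:cd}. Then $\sfd$ is a distance on $\sX$, and $|\cH(\mu)-\cH(\nu)|\leq\sfd(\mu,\nu)$, with equality if $\nu=\sfP_t\mu$. Any two distinct points are joined by a geodesic. Up to reparametrization, it is an entropic interpolation with minimizing horizon or, for compact $M$ only, a heat flow to the uniform measure followed by a reversed one.
\end{Proposition}

Our main result bounds the third side of a triangle in terms of the other two and of the entropy powers of the vertices.

\begin{Theorem}\label{thm:comparison}
Assume \eqref{eq:cd} and let $\omega,\mu_1,\mu_2\in\sX$ with $\mu_1,\mu_2\neq\omega$. Set $a_i:=\sfd(\omega,\mu_i)/n$ and define $\theta_i\in[0,\pi]$ by
\begin{equation}\label{eq:angle}
\sqrt{\cN(\omega)/\cN(\mu_i)}=\cosh a_i-\sinh a_i\cos\theta_i .
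\end{equation}
Then, with $\theta:=\min\{\theta_1+\theta_2,\pi\}$,
\begin{equation}\label{eq:comparison}
\cosh\frac{\sfd(\mu_1,\mu_2)}{n}\leq\cosh a_1\cosh a_2-\sinh a_1\sinh a_2\cos\theta .
\end{equation}
\end{Theorem}

The angles exist by Proposition \ref{prop:distance}, and the right-hand side of \eqref{eq:comparison} is the hyperbolic law of cosines. The bound improves on the triangle inequality exactly when $\theta_1+\theta_2<\pi$, that is, when
\[
\frac{\sinh(a_1+a_2)}{\sqrt{\cN(\omega)}}>\frac{\sinh a_2}{\sqrt{\cN(\mu_1)}}+\frac{\sinh a_1}{\sqrt{\cN(\mu_2)}} .
\]
So the opposite inequality holds if $\omega$ lies on a geodesic from $\mu_1$ to $\mu_2$, and a detour through a measure of smaller entropy power has an explicit extra cost. Another special case is $\mu_1=\sfP_t\omega$, where $\theta_1=0$. It shows that, for $\omega,\nu\in\sX$, the function
\[
t\mapsto2\sqrt{\cN(\sfP_t\omega)\cN(\nu)}\,\cosh\frac{\sfd(\sfP_t\omega,\nu)}{n}-\cN(\sfP_t\omega)
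\]
is non-increasing.

The comparison also determines the large-scale geometry. Recall that a metric space is $\delta$-hyperbolic if the mutual distances of any four points satisfy
\[
\sfd_{12}+\sfd_{34}\leq\max\{\sfd_{13}+\sfd_{24},\ \sfd_{14}+\sfd_{23}\}+2\delta .
\]

\begin{Theorem}\label{thm:hyperbolic}
Assume \eqref{eq:cd}. Then:
\begin{enumerate}[(i)]
\item for all $\mu,\nu,\omega\in\Pt$,
\[
\sfD(\mu,\mu)=\sqrt{\cN(\mu)}\qquad\text{and}\qquad\sfD(\mu,\nu)\leq\sfD(\mu,\omega)+\sfD(\omega,\nu);
\]
\item $(\sX,\sfd)$ is $(n\log4)$-hyperbolic;
\item its Gromov boundary is in natural bijection with $\Pt\setminus\sX$, together with one further point if $M$ is not compact, and $\sfD$ is a distance on $\Pt\setminus\sX$.
\end{enumerate}
\end{Theorem}

Already for Dirac masses this gives an exact property of heat kernels: under \eqref{eq:cd},
\[
(x,y)\longmapsto\Big(\sup_{t>0}\sfr_t(x,y)\Big)^{-1/n}\quad\text{is a distance on }M .
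\]
The Gaussian bounds of Li and Yau \cite{LiYau} determine this function only up to a constant factor.

Both theorems are sharp, in the following sense.

\begin{Theorem}\label{thm:sharp}
Let $M=\R^n$ with the Lebesgue measure.
\begin{enumerate}[(i)]
\item The isotropic Gaussians, with the distance $\sfd/n$, are isometric to the hyperbolic space $\mathbb H^{n+1}$. Three of them give equality in \eqref{eq:comparison} whenever $\theta_1+\theta_2\leq\pi$ and the mean of $\omega$ lies on the segment between the other two means.
\item The best hyperbolicity constant $\delta_n$ of $(\sX,\sfd)$ satisfies $n\log4-\log n-3\leq\delta_n\leq n\log4$.
\end{enumerate}
\end{Theorem}

We do not determine $\delta_n$ exactly. Unlike \eqref{eq:tamanini}, hyperbolicity does not extend to negative lower Ricci bounds: it fails for $M=\mathbb H^3$ (Remark \ref{rem:negative}).

The closest earlier results concern a prescribed horizon. Ripani \cite{Ripani} proved the concavity of $\sqrt{\cN}$ along entropic interpolations and deduced a dimensional evolution variational inequality for the cost. Contraction estimates are in \cite{GLR,Ripani}, and the long-time behavior of cost and energy under \eqref{eq:cd} is studied in \cite{CCG}. To our knowledge, the geometry of $\sfd$ has not been considered.

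Several ideas are borrowed. Passing from an action to a length at zero energy is Maupertuis' principle. Deforming a curve by running a gradient flow for a variable time is a method of Daneri and Savar\'e \cite{DS}, applied to the Schr\"odinger problem in \cite{Ripani,MTV}. Here the deformation is not small, and its duration is chosen so as to reach a prescribed entropy. Finally, \eqref{eq:dD} has the form of the hyperbolic cone metrics of \cite{BonkSchramm,Ibragimov}, and the step from (i) to (ii) in Theorem \ref{thm:hyperbolic} is the usual one for such metrics.

\medskip

Section \ref{sec:proof} contains the proofs of Proposition \ref{prop:distance} and Theorems \ref{thm:comparison} and \ref{thm:hyperbolic}. In Section \ref{sec:euclid} explicit computations in $\R^n$ give Theorem \ref{thm:sharp}, as well as an elementary second proof of the triangle inequality for $\sfD$ in that case.

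\section{Proof by deformation along the heat flow}\label{sec:proof}

We first explain the mechanism by Otto calculus. The rigorous argument starts in Section \ref{sec:static} and does not rely on this discussion.

\subsection{Heuristics}

Regard $\Pt$ as a Riemannian manifold on which the heat flow is $\dot\eta=\nabla\cH$ and $\cI=|\nabla\cH|^2$. Then $\sfd_T$ is the minimum of $\frac12\int_0^T(|\dot\eta|^2+\cI)$. Optimizing the parametrization leaves the length $\int\sqrt{\cI}\,|\dot\eta|$, and the optimal parametrization has zero energy.

Let $\dot\eta^\perp$ be the component of the velocity orthogonal to $\nabla\cH$, and put
\[
y:=\sqrt{\cN},\qquad\dot x:=\frac1n\sqrt{\cN\cI}\,|\dot\eta^\perp| .
\]
The squared length element becomes that of the hyperbolic half-plane:
\[
\cI\,|\dot\eta|^2=\dot\cH^2+\cI\,|\dot\eta^\perp|^2=n^2\,\frac{\dot x^2+\dot y^2}{y^2}.
\]
Now move each point of the curve along the heat flow, for a time depending on the point. The height $y$ increases. The factor $|\dot\eta^\perp|$ does not increase, because the flow is a contraction, and neither does $\cN\cI$, by Costa's inequality. Thus a curve can be raised without increasing $\dot x$. In particular, a broken geodesic whose corner is too low can be shortened at least as much as in the half-plane.

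\subsection{The distance}\label{sec:static}

We use the following consequences of \eqref{eq:cd}.

\begin{enumerate}[(a)]
\item The Bishop--Gromov inequality $\mm(B_R(x))\leq(R/r)^n\mm(B_r(x))$ holds for $r\leq R$ \cite{Sturm}, and $\sfP_t$ preserves mass. Moreover $\mm(M)<\infty$ only if $M$ is compact, and then $\sfr_t\to\sfr_\infty:=1/\mm(M)$ uniformly as $t\to\infty$.
\item There is $C=C(n)$ such that, for all $t>0$ and $x,y\in M$ \cite{LiYau,JLZ},
\[
\frac{\dist(x,y)^2}{5t}-C\leq-\log\sfr_t(x,y)-\log\mm(B_{\sqrt t}(x))\leq\frac{\dist(x,y)^2}{3t}+C .
\]
\item The entropy is upper semicontinuous on $\Pt$, with values in $[-\infty,\infty)$. For $\mu\in\Pt$ the curve $(\sfP_t\mu)_{t\geq0}$ is $W_2$-continuous and lies in $\sX$ for $t>0$. These are standard consequences of (a) and (b).
\end{enumerate}

Let $J:=(0,\infty]$ if $M$ is compact and $J:=(0,\infty)$ otherwise. Fix $o\in M$. Set $\Lambda(T):=\frac n2\log T$ for $T\leq1$ and $\Lambda(T):=\log\big(\mm(B_{\sqrt T}(o))/\mm(B_1(o))\big)$ for $T\geq1$. By (a),
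\[
\log\mm(B_{\sqrt T}(x))\geq\Lambda(T)+\log\mm(B_1(o))-n\log(1+\dist(o,x)),
\]
so (b) gives
\begin{equation}\label{eq:coercive}
\sC_T(\mu,\nu)\geq\frac{W_2(\mu,\nu)^2}{5T}+\Lambda(T)-n\log\big(1+W_2(\mu,\delta_o)\big)-C_o
\end{equation}
with $C_o$ independent of $T,\mu,\nu$.

\begin{Lemma}\label{lem:static}
The function $(T,\mu,\nu)\mapsto\sC_T(\mu,\nu)$ is continuous on $J\times\Pt^2$. Off the diagonal, $\sfD$ is positive and continuous, and its defining infimum is attained at some $T\in J$. For $\mu,\nu\in\Pt$, $\omega\in\sX$ and $s,t>0$,
\begin{gather}
\sC_{s+t}(\mu,\nu)\leq\sC_s(\mu,\omega)+\sC_t(\omega,\nu)-\cH(\omega),\label{eq:subadd}\\
\sfD(\mu,\nu)\geq\sqrt{\cN(\mu)}=\sfD(\mu,\mu),\qquad\sfD(\mu,\sfP_t\mu)=\sqrt{\cN(\sfP_t\mu)}.\label{eq:diagonal}
\end{gather}
\end{Lemma}

\begin{proof}
By (a) and (b), $\log\sfr_T$ is continuous and grows at most quadratically, locally uniformly in $T\in J$. Hence $\int\log\sfr_T\,\d\pi$ is continuous in $(T,\pi)$ for the $W_2$ topology. Let $(T_k,\mu_k,\nu_k)\to(T,\mu,\nu)$. Any sequence $\pi_k\in\Pi(\mu_k,\nu_k)$ is relatively compact for $W_2$, and $\KL$ is jointly lower semicontinuous. This gives the lower semicontinuity of $\sC$ and the existence of optimal couplings.

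For upper semicontinuity we argue as in \cite{EN}. Given $\pi\in\Pi(\mu,\nu)$, apply independently to its two coordinates the kernels of $W_2$-optimal couplings from $\mu$ to $\mu_k$ and from $\nu$ to $\nu_k$. The resulting $\pi_k\in\Pi(\mu_k,\nu_k)$ converge to $\pi$ in $W_2$, and $\KL(\pi_k|\mu_k\otimes\nu_k)\leq\KL(\pi|\mu\otimes\nu)$ by data processing.

Near a pair of distinct measures, \eqref{eq:coercive} confines the minimization in $T$ to a compact subset of $J$. The assertions on $\sfD$ off the diagonal follow.

Gluing two couplings into a Markov chain and forgetting the middle variable gives $\sK_{s+t}(\mu,\nu)\leq\sK_s(\mu,\omega)+\sK_t(\omega,\nu)$. This is \eqref{eq:subadd} for $\nu\in\sX$, and continuity extends it to all $\nu$. Since $\sK_t\geq0$ and $\sK_t(\mu,\sfP_t\mu)=0$, we have
\begin{equation}\label{eq:lower}
\sC_t(\mu,\nu)\geq\max\{\cH(\mu),\cH(\nu)\},\qquad\sC_t(\mu,\sfP_t\mu)=\cH(\sfP_t\mu).
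\end{equation}
Taking $\omega=\sfP_t\mu$ in \eqref{eq:subadd} yields $\sC_{2t}(\mu,\mu)\leq\cH(\sfP_t\mu)$. Letting $t\downarrow0$ and using (c) completes the proof of \eqref{eq:diagonal}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:distance}]
The triangle inequality follows from \eqref{eq:subadd}. From \eqref{eq:dD} and \eqref{eq:diagonal} we get $\sfd(\mu,\mu)=0$, the bound on $|\cH(\mu)-\cH(\nu)|$ and its case of equality.

Let $\mu\neq\nu$ and let $T\in J$ be a minimizing horizon. If $\sfd(\mu,\nu)=0$, then $\sK_T(\mu,\nu)=0$, so $\nu=\sfP_T\mu$, and also $\cH(\nu)=\cH(\mu)$. As $\sfr_T>0$, the strict Jensen inequality forces $\mu$ to have constant density, and then $\nu=\mu$. Thus $\sfd$ is a distance.

If $T=\infty$, then $\sfd(\mu,\nu)=2\log\mm(M)-\cH(\mu)-\cH(\nu)$. This is the total length of the two heat flows from $\mu$ and $\nu$ to the uniform measure. They are $\sfd$-continuous on $[0,\infty]$, because the entropy is continuous along them by \eqref{eq:lower} and (c).

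Suppose $T<\infty$. Let $R$ be the law of the $\sfL$-diffusion $(X_t)_{t\in[0,T]}$ started from $\mu$. Let $Q$ be obtained from $R$ by changing the law of $(X_0,X_T)$ into the optimal coupling and keeping the bridges. Its marginals $\rho_t$ form the entropic interpolation, and $\KL(Q|R)=\sK_T(\mu,\nu)$. By (a) and (b), the $R$-expectation of $\exp\big(\dist(X_s,X_t)^2/(10(t-s))\big)$ is bounded uniformly in $s<t$. The variational formula for $\KL$ then gives $W_2(\rho_s,\rho_t)^2\leq C(t-s)$. The chain rule and convexity of $\KL$ give, for $0<s<t<T$,
\[
\sK_s(\mu,\rho_s)+\sK_{t-s}(\rho_s,\rho_t)+\sK_{T-t}(\rho_t,\nu)\leq\sK_T(\mu,\nu),
\]
and likewise with one intermediate time. In particular $\rho_t\in\sX$. The entropies telescope, so
\[
\sfd_s(\mu,\rho_s)+\sfd_{t-s}(\rho_s,\rho_t)+\sfd_{T-t}(\rho_t,\nu)\leq\sfd(\mu,\nu).
\]
By the triangle inequality these are all equalities, and $\sfd(\rho_s,\rho_t)=\tau(t)-\tau(s)$ with
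\[
\tau(t):=\sfd(\mu,\rho_t)=\sfd_t(\mu,\rho_t)=\sfd(\mu,\nu)-\sfd_{T-t}(\rho_t,\nu).
\]
It remains to see that $\tau$ is continuous. By Lemma \ref{lem:static}, it suffices that $\cH(\rho_t)$ be continuous on $[0,T]$. The last identity reads
\[
\cH(\rho_t)=\sC_t(\mu,\rho_t)+\sC_{T-t}(\rho_t,\nu)-\sC_T(\mu,\nu).
\]
It gives continuity in $(0,T)$ and, with \eqref{eq:lower}, lower semicontinuity at the endpoints. Upper semicontinuity holds by (c).
\end{proof}

\subsection{Proof of the comparison}

The analytic input is the Bakry--Ledoux gradient estimate \cite{BL,EKS}. Under \eqref{eq:cd}, for $\phi\in W^{1,2}(\mm)$ and $\sigma>0$,
\begin{equation}\label{eq:BL}
|\nabla\sfP_\sigma\phi|^2+\frac{2\sigma}{n}(\sfL\sfP_\sigma\phi)^2\leq\sfP_\sigma|\nabla\phi|^2 .
\end{equation}

For a bounded probability density $\eta$ and $\zeta\in L^2(\mm)$, set
\[
\|\zeta\|_\eta^2:=\sup_{\phi\in W^{1,2}(\mm)}\Big\{2\int\phi\,\zeta\,\d\mm-\int|\nabla\phi|^2\eta\,\d\mm\Big\}.
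\]
If this is finite, there is a unique field $Z_\zeta$ in the $L^2(\eta\mm)$-closure of the gradients such that $\int\phi\zeta\,\d\mm=\int\langle\nabla\phi,Z_\zeta\rangle\eta\,\d\mm$ for all $\phi$. Its norm is $\|\zeta\|_\eta$, so $\|\cdot\|_\eta$ comes from a scalar product $\langle\cdot,\cdot\rangle_\eta$. If $\eta$ belongs to the $L^2$-domain $D(\sfL)$, the functions $\phi=-\log(1+\eta/\delta)$ with $\delta\downarrow0$ show that $\|\sfL\eta\|_\eta^2=\cI(\eta)$, and that $Z_{\sfL\eta}=-\nabla\log\eta$ when this is finite.

We call a curve of probability densities $(\eta_r)_{r\in[0,T]}\subset D(\sfL)$ \emph{regular} if:
\begin{itemize}
\item it is Lipschitz in $L^2(\mm)$, and $\|\dot\eta_r\|_{\eta_r}$ is essentially bounded;
\item $\|\eta_r\|_{L^\infty}$, $\|\sfL\eta_r\|_{L^2}$ and $\cI(\eta_r)$ are bounded, and $\cH(\eta_0)$ is finite.
\end{itemize}
Along such a curve the entropy is finite and Lipschitz, with
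\begin{equation}\label{eq:chain}
\frac{\d}{\d r}\cH(\eta_r)=\langle\dot\eta_r,\sfL\eta_r\rangle_{\eta_r}\qquad\text{for a.e. }r .
\end{equation}
Indeed, $\Phi_\delta(z):=(z+\delta)\log(z+\delta)-\delta\log\delta$ decreases to $z\log z$ as $\delta\downarrow0$. Since the mass is constant,
\[
\frac{\d}{\d r}\int\Phi_\delta(\eta_r)\,\d\mm=\int\log(1+\eta_r/\delta)\,\dot\eta_r\,\d\mm
=\int\frac{\eta_r}{\eta_r+\delta}\langle\nabla\log\eta_r,Z_{\dot\eta_r}\rangle\,\eta_r\,\d\mm .
\]
Integrate in $r$ and let $\delta\downarrow0$, by monotone convergence on the left and dominated convergence on the right. Regularity is preserved by time reversal, concatenation and bi-Lipschitz changes of time.

The counterpart of $n^2\dot x^2$ is
\[
\cQ(\eta,\zeta):=\cN(\eta)\,\cI(\eta)\,\min_{c\in\R}\|\zeta+c\,\sfL\eta\|_\eta^2 .
\]
By \eqref{eq:chain}, along a regular curve
\begin{equation}\label{eq:pythagoras}
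\cI(\eta_r)\,\|\dot\eta_r\|_{\eta_r}^2=\Big(\frac{\d}{\d r}\cH(\eta_r)\Big)^2+\frac{\cQ(\eta_r,\dot\eta_r)}{\cN(\eta_r)} .
\end{equation}

\begin{Lemma}\label{lem:costa}
Let $\eta\in D(\sfL)$ be a bounded probability density with finite entropy and Fisher information, and let $\|\zeta\|_\eta<\infty$. Then, for $\sigma>0$,
\[
\|\sfP_\sigma\zeta\|_{\sfP_\sigma\eta}\leq\|\zeta\|_\eta,\qquad
\cI(\sfP_\sigma\eta)\leq\frac{n\,\cI(\eta)}{n+2\sigma\cI(\eta)},\qquad
\cQ(\sfP_\sigma\eta,\sfP_\sigma\zeta)\leq\cQ(\eta,\zeta).
\]
\end{Lemma}

\begin{proof}
For $c\in\R$ and $\psi:=\sfP_\sigma\phi$, the symmetry of $\sfP_\sigma$ and \eqref{eq:BL} give
\[
\begin{split}
2\int\phi\,\sfP_\sigma(\zeta+c\,\sfL\eta)\,\d\mm-\int|\nabla\phi|^2\sfP_\sigma\eta\,\d\mm
\leq{}&2\int\psi\zeta\,\d\mm-\int|\nabla\psi|^2\eta\,\d\mm\\
&+\int\Big(2c\,\sfL\psi-\frac{2\sigma}{n}(\sfL\psi)^2\Big)\eta\,\d\mm .
\end{split}
\]
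Hence $\|\sfP_\sigma(\zeta+c\,\sfL\eta)\|^2_{\sfP_\sigma\eta}\leq\|\zeta\|_\eta^2+nc^2/(2\sigma)$. The choice $c=0$ is the first claim. For the second, take $\zeta=(1-c)\sfL\eta$ and minimize in $c$.

The heat flow from $\eta$ is therefore regular on bounded intervals. Integrating the second claim by means of \eqref{eq:chain}, we find $\cN(\sfP_\sigma\eta)\leq\cN(\eta)(1+2\sigma\cI(\eta)/n)$. Multiplying the two bounds gives Costa's inequality $\cN(\sfP_\sigma\eta)\cI(\sfP_\sigma\eta)\leq\cN(\eta)\cI(\eta)$. The third claim follows from this and from the first one applied to $\zeta+c\,\sfL\eta$.
\end{proof}

A \emph{test measure} is a probability measure $\chi^2\mm$ with $\chi\in C_c^\infty(M)$. By truncation and smoothing, every element of $\sX$ is a limit of test measures both in $W_2$ and in entropy. The next lemma rests on the Benamou--Brenier formula for the entropic cost \cite{GLR,GT20}, whose short proof we include for our class of curves.

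\begin{Lemma}\label{lem:length}
If $\mu,\nu$ are test measures, then $\sfd(\mu,\nu)$ is the infimum, over regular curves from $\mu$ to $\nu$, of
\[
{\rm Len}(\eta):=\int\sqrt{\cI(\eta_r)}\,\|\dot\eta_r\|_{\eta_r}\,\d r .
\]
\end{Lemma}

\begin{proof}
Fix $T>0$. By \cite[Proposition 2.1]{GT21}, for marginals with bounded densities and compact supports the optimal coupling has density $f(x)g(y)\sfr_T(x,y)$ with $f,g\geq0$ bounded. Thus $\mu=f\,\sfP_Tg$, $\nu=g\,\sfP_Tf$ and
\[
\sK_T(\mu,\nu)=\int\log g\,\d\nu-\int\log\sfP_Tg\,\d\mu .
\]
As $\sfP_Tf$ and $\sfP_Tg$ are smooth and positive, $f$ and $g$ are squares of functions in $C_c^\infty(M)$.

Put $f_r:=\sfP_rf$ and $g_r:=\sfP_{T-r}g$. Uniformly in $r$, these functions and their gradients are bounded in $L^2\cap L^\infty$, their images under $\sfL$ are bounded in $L^2$, and their Fisher informations are bounded by Lemma \ref{lem:costa}. It follows that $\rho_r:=f_rg_r$ is a regular curve, with $Z_{\dot\rho_r}=\nabla\log g_r-\nabla\log f_r$.

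Let $\eta$ be any regular curve from $\mu$ to $\nu$ on $[0,T]$, and set $\zeta_r:=\dot\eta_r-\sfL\eta_r$ and $\phi_r:=\log(1+g_r/\delta)$. Integration by parts gives
\[
\frac{\d}{\d r}\int\phi_r\eta_r\,\d\mm=\int\phi_r\zeta_r\,\d\mm-\int|\nabla\phi_r|^2\eta_r\,\d\mm
=\frac14\|\zeta_r\|^2_{\eta_r}-\int\Big|\frac12Z_{\zeta_r}-\nabla\phi_r\Big|^2\eta_r\,\d\mm .
\]
Integrating and letting $\delta\downarrow0$, we obtain $\sK_T(\mu,\nu)\leq\frac14\int_0^T\|\zeta_r\|_{\eta_r}^2\d r$. Equality holds for $\eta=\rho$ by dominated convergence, since then $Z_{\zeta_r}=2\nabla\log g_r$. Expanding the square by \eqref{eq:chain},
\[
\sfd_T(\mu,\nu)=\min_\eta\frac12\int_0^T\big(\|\dot\eta_r\|_{\eta_r}^2+\cI(\eta_r)\big)\d r .
\]
This action is at least ${\rm Len}(\eta)$. Conversely, introduce a new time whose derivative with respect to $r$ is $\big((\|\dot\eta_r\|_{\eta_r}^2+\eps)/(\cI(\eta_r)+\eps)\big)^{1/2}$. The action becomes at most $\int(\|\dot\eta_r\|_{\eta_r}^2+\eps)^{1/2}(\cI(\eta_r)+\eps)^{1/2}\d r$, which tends to ${\rm Len}(\eta)$ as $\eps\downarrow0$.
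\end{proof}

If $T<\infty$ is a minimizing horizon, the action and the length of $\rho$ must coincide. So $\|\dot\rho_r\|_{\rho_r}^2=\cI(\rho_r)$, that is $\mathscr E_T(\mu,\nu)=0$, as announced. We now raise a curve to a prescribed entropy.

\begin{Lemma}\label{lem:lift}
Let $(\eta_r)_{r\in[0,T]}$ be a regular curve between test measures. Let $h$ be a Lipschitz function such that $h(r)\geq\cH(\eta_r)$, with equality at $r=0$ and $r=T$. Then
\[
\sfd(\eta_0,\eta_T)\leq\int_0^T\sqrt{h'(r)^2+e^{-2h(r)/n}\cQ(\eta_r,\dot\eta_r)}\;\d r .
\]
\end{Lemma}

\begin{proof}
Let $B$ be an essential bound for $\|\dot\eta_r\|_{\eta_r}$. By Lemma \ref{lem:costa}, $\sfP_\sigma\eta_r$ is regular in each variable, with uniform bounds. So by \eqref{eq:chain} the function $(r,\sigma)\mapsto\cH(\sfP_\sigma\eta_r)$ is Lipschitz on $[0,T]\times[0,\infty)$ and non-decreasing in $\sigma$. It may never reach the level $h(r)$ if $M$ is compact, so we fix $\eps>0$ and define $\sigma(r)\geq0$ by
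\[
\cH(\sfP_{\sigma(r)}\eta_r)+\eps\,\sigma(r)=h(r).
\]
This function is Lipschitz and vanishes at $0$ and $T$. Hence $\tilde\eta_r:=\sfP_{\sigma(r)}\eta_r$ is Lipschitz in $L^2$, has the same endpoints as $\eta$, and for a.e.\ $r$
\[
\dot{\tilde\eta}_r=\xi_r+\sigma'(r)\,\sfL\tilde\eta_r,\qquad\xi_r:=\sfP_{\sigma(r)}\dot\eta_r .
\]
By Lemma \ref{lem:costa}, $\|\xi_r\|_{\tilde\eta_r}\leq B$ and $\tilde\eta$ is regular. Write $\tilde\cH,\tilde\cN,\tilde\cI$ for the values of the three functionals along $\tilde\eta$. We estimate the two terms of \eqref{eq:pythagoras}.

First, $\tilde\cH'=h'-\eps\sigma'$, while \eqref{eq:chain} gives $\tilde\cH'=\langle\xi,\sfL\tilde\eta\rangle_{\tilde\eta}+\sigma'\tilde\cI$. Eliminating $\sigma'$,
\[
|\tilde\cH'|=\frac{\big|\tilde\cI h'+\eps\langle\xi,\sfL\tilde\eta\rangle_{\tilde\eta}\big|}{\tilde\cI+\eps}\leq|h'|+B\sqrt\eps .
\]
Second, $\cQ(\tilde\eta,\dot{\tilde\eta})=\cQ(\tilde\eta,\xi)$, and Lemma \ref{lem:costa} yields
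\[
\frac{\cQ(\tilde\eta,\xi)}{\tilde\cN}\leq\min\Big\{e^{2\eps\sigma/n}e^{-2h/n}\cQ(\eta,\dot\eta),\ \frac{nB^2}{2\sigma}\Big\}
\leq e^{2\sqrt\eps/n}e^{-2h/n}\cQ(\eta,\dot\eta)+\frac{nB^2\sqrt\eps}{2}.
\]
Here we used the first bound if $\sigma\leq\eps^{-1/2}$ and the second otherwise. As $\sfd(\eta_0,\eta_T)\leq{\rm Len}(\tilde\eta)$, it remains to let $\eps\downarrow0$.
\end{proof}

Recall that the hyperbolic distance $d_{\mathbb H}$ in the upper half-space is given by
\begin{equation}\label{eq:halfplane}
\cosh d_{\mathbb H}\big((x,y),(x',y')\big)=\frac{|x-x'|^2+y^2+y'^2}{2yy'} .
\end{equation}
The geodesic leaving a point of height $y$ at angle $\theta$ from the upward vertical has height $y/(\cosh a-\sinh a\cos\theta)$ after length $a$. This is the meaning of \eqref{eq:angle}.

\begin{proof}[Proof of Theorem \ref{thm:comparison}]
The claim is trivial if $\mu_1=\mu_2$. Otherwise, by approximation and Lemma \ref{lem:static}, we may assume that $\omega,\mu_1,\mu_2$ are test measures. By continuity it is also enough to prove \eqref{eq:comparison} for arbitrary $a_i>\sfd(\omega,\mu_i)/n$, with $\theta_i$ still defined by \eqref{eq:angle}. We may suppose $\theta_1+\theta_2<\pi$, as otherwise the triangle inequality suffices. Set $y:=\sqrt{\cN(\omega)}$ and $y_i:=\sqrt{\cN(\mu_i)}$.

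Fix $i\in\{1,2\}$. By Lemma \ref{lem:length} there are a regular curve $(\eta_r)_{r\in[0,1]}$ from $\mu_i$ to $\omega$ and a Lipschitz function $\ell$ with
\[
\ell(0)=0,\qquad\ell(1)=na_i,\qquad\ell'\geq\sqrt{\cI(\eta_r)}\,\|\dot\eta_r\|_{\eta_r}.
\]
Write $H(r):=\cH(\eta_r)-\cH(\mu_i)$ and factor the entropy power as
\[
\cN(\eta_r)=y_i^2\,u\,w,\qquad u:=e^{(H+\ell)/n},\qquad w:=e^{(H-\ell)/n}.
\]
We have $u(0)=w(0)=1$, and $u(1)>1>w(1)$ because $na_i>|H(1)|$. By \eqref{eq:pythagoras}, $u$ is non-decreasing, $w$ is non-increasing, and
\[
\cQ(\eta_r,\dot\eta_r)\leq\cN(\eta_r)\,(\ell'^2-H'^2)=-n^2y_i^2\,u'w' .
\]
For $\lambda\geq1$ define
\[
\tilde u:=1+\lambda(u-1),\qquad\tilde w:=1-\frac{1-w}{\lambda},\qquad h:=\cH(\mu_i)+\frac n2\log(\tilde u\tilde w).
\]
Then $\tilde u\geq u$ and $\tilde w\geq w$, so $h(r)\geq\cH(\eta_r)$, with equality at $r=0$. Since $\tilde u'\tilde w'=u'w'$,
\[
h'^2+e^{-2h/n}\cQ\leq\frac{n^2}{4}\Big(\frac{\tilde u'}{\tilde u}+\frac{\tilde w'}{\tilde w}\Big)^2-n^2\frac{\tilde u'\tilde w'}{\tilde u\tilde w}
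=\frac{n^2}{4}\Big(\frac{\tilde u'}{\tilde u}-\frac{\tilde w'}{\tilde w}\Big)^2 .
\]
Consequently
\begin{equation}\label{eq:leg}
\int_0^1\sqrt{h'^2+e^{-2h/n}\cQ}\;\d r\leq n\,\tilde a_i,\qquad\tilde a_i:=\frac12\log\frac{\tilde u(1)}{\tilde w(1)} .
\end{equation}

We now identify $\tilde a_i$. The final height $\tilde y:=e^{h(1)/n}=y_i\sqrt{\tilde u(1)\tilde w(1)}$ takes every value in $[y,\infty)$ as $\lambda$ varies. The number $x_i>0$ defined by
\[
x_i^2:=y_i^2\,(\tilde u(1)-1)(1-\tilde w(1))=2y_i\tilde y\cosh\tilde a_i-y_i^2-\tilde y^2
\]
does not depend on $\lambda$. Set $p_1:=(-x_1,y_1)$ and $p_2:=(x_2,y_2)$. By \eqref{eq:halfplane}, $\tilde a_i=d_{\mathbb H}(p_i,(0,\tilde y))$.

For $\lambda=1$ this says that $p_i$ lies at distance $a_i$ from $p:=(0,y)$. By \eqref{eq:angle}, the segments $[p,p_1]$ and $[p,p_2]$ make angles $\theta_1$ and $\theta_2$ with the upward vertical, on opposite sides of it. As $\theta_1+\theta_2<\pi$, the vertical ray from $p$ meets $[p_1,p_2]$ at a point $(0,\tilde y)$ with $\tilde y\geq y$.

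On each of the two curves choose the $\lambda$ that gives this $\tilde y$, and run the first curve forward and the second backward. The two functions $h$ agree at $\omega$, so Lemma \ref{lem:lift} applies to the concatenation. With \eqref{eq:leg} it gives
\[
\sfd(\mu_1,\mu_2)\leq n(\tilde a_1+\tilde a_2)=n\,d_{\mathbb H}(p_1,p_2).
\]
The law of cosines in the triangle $p\,p_1p_2$ turns this into \eqref{eq:comparison}.
\end{proof}

\subsection{Proof of hyperbolicity}

\begin{proof}[Proof of Theorem \ref{thm:hyperbolic}]
(i) The identity, and the triangle inequality when two of the measures coincide, follow from \eqref{eq:diagonal}. By the continuity of $\sfD$ off the diagonal, it remains to consider distinct $\omega,\mu_1,\mu_2\in\sX$. In the notation of Theorem \ref{thm:comparison}, put
\[
e_i:=e^{-a_i},\qquad s_i:=\sqrt{1-e_i^2}\,\sin\frac{\theta_i}{2},\qquad k_i:=\frac{\sqrt{\cN(\omega)}}{\sfD(\omega,\mu_i)},\qquad a:=\frac{\sfd(\mu_1,\mu_2)}{n}.
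\]
By \eqref{eq:dD} and \eqref{eq:angle}, $k_i^2=e_i\sqrt{\cN(\omega)/\cN(\mu_i)}=e_i^2+s_i^2$. Using $e^a\leq2\cosh a$, then \eqref{eq:comparison}, and then $\sin\frac\theta2\leq\sin\frac{\theta_1}2+\sin\frac{\theta_2}2$, we find
\[
e^{a-a_1-a_2}\leq e_1^2+e_2^2+(1-e_1^2)(1-e_2^2)\sin^2\frac\theta2\leq e_1^2+e_2^2+(s_1+s_2)^2\leq(k_1+k_2)^2 .
\]
Therefore, again by \eqref{eq:dD},
\[
\sfD(\mu_1,\mu_2)=\frac{\sfD(\omega,\mu_1)\,\sfD(\omega,\mu_2)}{\sqrt{\cN(\omega)}}\;e^{(a-a_1-a_2)/2}\leq\sfD(\omega,\mu_1)+\sfD(\omega,\mu_2).
\]

(ii) The entropies in \eqref{eq:dD} cancel in the four-point condition, which thus reads
\begin{equation}\label{eq:fourpoint}
\sfD_{12}\sfD_{34}\leq e^{\delta/n}\max\{\sfD_{13}\sfD_{24},\ \sfD_{14}\sfD_{23}\}.
\end{equation}
By symmetry we may assume that $\sfD_{13}$ is the least of the four numbers on the right. Then (i) gives $\sfD_{12}\leq2\sfD_{23}$ and $\sfD_{34}\leq2\sfD_{14}$, so \eqref{eq:fourpoint} holds with $e^{\delta/n}=4$.

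(iii) Fix $\omega\in\sX$ and let $(\mu|\nu):=\frac12\big(\sfd(\mu,\omega)+\sfd(\nu,\omega)-\sfd(\mu,\nu)\big)$. The Gromov boundary is the set of sequences $(\mu_k)\subset\sX$ with $(\mu_k|\mu_l)\to\infty$ as $k,l\to\infty$, where $(\mu_k)$ and $(\nu_k)$ are identified if $(\mu_k|\nu_l)\to\infty$. Write $q(\mu):=1/\sfD(\mu,\omega)$, which is bounded by \eqref{eq:diagonal}. From \eqref{eq:dD} and (i),
\[
|q(\mu)-q(\nu)|\ \leq\ \frac{e^{-(\mu|\nu)/n}}{\sqrt{\cN(\omega)}}=q(\mu)\,q(\nu)\,\sfD(\mu,\nu)\ \leq\ q(\mu)+q(\nu).
\]
So $q(\mu_k)$ converges along each such sequence, to a limit that depends only on its class. Moreover, all sequences with $q(\mu_k)\to0$ represent one and the same boundary point. If $M$ is compact there are none, since $\sfD\leq\mm(M)^{1/n}$. If $M$ is not compact they exist: $\Lambda(T)\to\infty$ as $T\to\infty$, so \eqref{eq:coercive} shows that $\sfD(\omega,\mu)\to\infty$ as $W_2(\omega,\mu)\to\infty$.

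The other sequences are exactly those with $\sfD(\mu_k,\mu_l)\to0$, and two of them are identified if and only if $\sfD(\mu_k,\nu_l)\to0$. By what we just saw, such a sequence is $W_2$-bounded. Then \eqref{eq:coercive} gives $\sfD(\mu_k,\mu_l)\geq c\min\{W_2(\mu_k,\mu_l),1\}$ for some $c>0$, so $\mu_k$ converges in $W_2$ to some $\mu\in\Pt$.

Since $0<\sfD(\mu_k,\mu_k)\to0$, we have $\mu_k\neq\mu$ for large $k$. By continuity off the diagonal, $\sfD(\mu_k,\mu)=\lim_l\sfD(\mu_k,\mu_l)$, which tends to $0$ as $k\to\infty$. Hence $\cN(\mu)=0$ by \eqref{eq:diagonal}.

Conversely, if $\mu\in\Pt\setminus\sX$, then $\sfD(\sfP_{1/k}\mu,\mu)=\sqrt{\cN(\sfP_{1/k}\mu)}\to0$ by (c). So, by (i), every such $\mu$ is obtained. Finally, $\sfD$ is a distance on $\Pt\setminus\sX$ by (i) and Lemma \ref{lem:static}, and two sequences are identified exactly when their limits coincide.
\end{proof}

\section{The Euclidean case and proof of Theorem \ref{thm:sharp}}\label{sec:euclid}

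In $\R^n$ we have $-\log\sfr_T(x,y)=\frac n2\log(4\pi T)+|x-y|^2/(4T)$, and the minimization in $T$ is explicit. Writing $I(X;Y)$ for mutual information,
\begin{equation}\label{eq:euclid}
\sfD(\mu,\nu)=\sqrt{\frac{2\pi e}{n}}\ \inf_{X\sim\mu,\ Y\sim\nu}e^{I(X;Y)/n}\,\big(\mathbb E|X-Y|^2\big)^{1/2}.
\end{equation}
The triangle inequality for $\sfD$ now also follows from Cuturi's gluing argument \cite{Cuturi}. For a Markov chain $X,W,Y$, data processing gives $I(X;Y)\leq\min\{I(X;W),I(W;Y)\}$, and one concludes by Minkowski's inequality. This argument uses the exact form of the kernel and does not give \eqref{eq:comparison}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Let $\mu,\nu$ be Gaussian with means $b,b'$ and covariances $s^2{\rm Id}$, $s'^2{\rm Id}$. Let $a$ be the hyperbolic distance between $(b/\sqrt n,s)$ and $(b'/\sqrt n,s')$. For a coupling $(X,Y)$ put $\tau:=\mathbb E\langle X-b,Y-b'\rangle/(nss')$. By \eqref{eq:halfplane},
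\[
\mathbb E|X-Y|^2=2nss'(\cosh a-\tau).
\]
The vector $Y-b'-\tau(s'/s)(X-b)$ has second moment $ns'^2(1-\tau^2)$. Since Gaussians maximize entropy at given second moment, $I(X;Y)\geq-\frac n2\log(1-\tau^2)$, with equality for the isotropic Gaussian coupling. Thus \eqref{eq:dD} and \eqref{eq:euclid} give
\[
e^{\sfd(\mu,\nu)/n}=\inf_{|\tau|<1}\frac{2(\cosh a-\tau)}{1-\tau^2}=\inf_{|\tau|<1}e^a\Big(1+\frac{(\tau-e^{-a})^2}{1-\tau^2}\Big)=e^a .
\]
This is the claimed isometry. The height $s$ equals $\sqrt{\cN/(2\pi e)}$, so $\theta_i$ is the angle at $\omega$ between the upward vertical and the direction of $\mu_i$. Under the assumption on the means, the three points lie in a vertical half-plane, with $\mu_1$ and $\mu_2$ on opposite sides of the vertical through $\omega$ (possibly on it). The angle of the triangle at $\omega$ is then $\theta_1+\theta_2$, and equality in \eqref{eq:comparison} is the law of cosines.

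(ii) The upper bound is Theorem \ref{thm:hyperbolic}, and the lower bound is trivial for $n=1$. Let $n\geq2$ and $k:=\lceil\sqrt n\rceil$. Let $\nu_0$ be uniform on the vertices of a regular $k$-gon inscribed in a unit circle. For $j\in\mathbb Z/4\mathbb Z$, let $\nu_j$ be its rotation by $j\pi/(2k)$. Coupling by rotation has mutual information $\log k$, and the supports of $\nu_j$ and $\nu_{j+2}$ are at distance $2\sin\frac{\pi}{2k}$. So \eqref{eq:euclid} yields
\[
\sfD(\nu_j,\nu_{j+1})\leq\sqrt{\frac{2\pi e}{n}}\;k^{1/n}\,2\sin\frac{\pi}{4k},\qquad
\sfD(\nu_j,\nu_{j+2})\geq\sqrt{\frac{2\pi e}{n}}\;2\sin\frac{\pi}{2k}.
\]
By continuity off the diagonal, \eqref{eq:fourpoint} with $\delta=\delta_n$ extends from $\sX$ to these four measures. Using $\log\cos x\geq-x^2$ on $[0,\pi/4]$ and $\sqrt n\leq k\leq2\sqrt n$, we obtain
\[
\delta_n\geq n\log\Big(4\cos^2\frac{\pi}{4k}\Big)-2\log k\geq n\log4-\frac{\pi^2}{8}-\log(4n)\geq n\log4-\log n-3.\qedhere
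\]
\end{proof}

\begin{Remark}\label{rem:negative}
On $M=\mathbb H^3$ with its volume measure, where ${\rm Ric}=-2$, the function $\sfd$ satisfies the four-point condition for no $\delta$. With $r=\dist(x,y)$, the heat kernel is given by
\[
-\log\sfr_T(x,y)=T+\frac{r^2}{4T}+\frac32\log(4\pi T)+\log\frac{\sinh r}{r}.
\]
Let $\gamma$ be a geodesic line and let $R$ be large. For $\alpha,\beta\in\{0,R\}$, let $\mu_{\alpha\beta}$ be uniform on the union of the unit balls centered at $\gamma(\alpha)$ and $\gamma(3R+\beta)$. For any two distinct measures of this family,
\[
\inf_{T>0}\sC_T=W_1+W_2+O(\log R).
\]
For the lower bound, drop the mutual information and use $\log(\sinh r/r)=r+O(\log R)$ on the supports. For the upper bound, match the balls in their order along $\gamma$ and couple independently inside each pair. This coupling has mutual information $\log2$ and is optimal for both $W_1$ and $W_2$ up to $O(1)$.

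The four measures have the same entropy, which does not depend on $R$. So, up to $O(\log R)$, the sides of the square $(\mu_{\alpha\beta})$ have $\sfd=(1+\sqrt2)R$ and its diagonals have $\sfd=4R$. The defect in the four-point condition therefore grows linearly in $R$.
\end{Remark}

\end{document}
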